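\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Ac{\mathcal{A}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Lc{\mathcal{L}}
\def\Mc{\mathcal{M}}
\def\eps{\varepsilon}
\def\ind{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Extended Mean Field Game for Storage\\ with a Discontinuous Spot Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the open-loop storage game of Alasseur, Ben Tahar and Matoussi, in which $N$ nodes subject to a common noise operate batteries and interact through a spot price. Their approximate Nash theorem requires a linear price and quadratic costs. We allow any nondecreasing pricing rule with bounded increments on unit intervals, convex costs that are strongly convex in the charging rate, and hard storage constraints. The approximate Nash theorem holds for all such data if and only if the pricing rule is continuous. Indeed, for every rule with a jump there is a quadratic model which, for some $\eps_0>0$ and all large $N$, has no pure $\eps_0$-Nash equilibrium. We then recover the mean field limit in two ways. With private randomization, there is always an $O(N^{-1/2})$-Nash equilibrium at mean square distance $O(N^{-1/2})$ from the mean field solution. If nodes observe each other with a delay, charging rates are bounded and production noise is nondegenerate, there is a pure $O(1/N)$-Nash equilibrium, and every $\eps$-Nash equilibrium is at mean square distance $O(\eps+N^{-1/2})$. The last exponent is optimal over this class of models.

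\medskip\noindent{\bf Keywords:} smart grid, optimal storage, extended mean field games, merit order, approximate Nash equilibrium, anti-concentration
\end{abstract}

\section{Introduction}

Power plants are dispatched in order of marginal cost. The spot price is therefore an increasing function of demand which jumps when a cheaper technology reaches its capacity. With distributed storage these jumps cannot be treated as exceptional points: batteries charge until the cheap capacity is used up, and so they hold demand at a jump over whole intervals of time. At such times one small battery can move the price by a fixed amount, whereas a mean field game (MFG) treats each battery as negligible. This paper examines when the MFG still describes the finite grid.

\paragraph{The Mean Field Game model for a power network with storage.}
We use the model of Alasseur, Ben Tahar and Matoussi \cite{ABM}. Each node has a random net production and controls a battery, and the price is an increasing function $p$ of the average net demand. Those authors characterize the limiting Extended Mean Field Game (EMFG) by a forward-backward system and relate it to the problem of a central planner. For linear $p$, quadratic costs and unconstrained batteries they solve it explicitly. In that case, following Graber \cite{Graber}, they also state that its solution is an $\eps$-Nash equilibrium for large $N$ \cite[Section 4]{ABM}. This is the result that we extend.

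\paragraph{Literature review.}
MFGs originate in \cite{HMC,LL}. For price formation with storage see \cite{GS}, and for a planner's problem with storage constraints see \cite{GPW}. Al Dandachly, Gao and Malham\'e \cite{AGM} prove existence and uniqueness for a battery MFG with any continuous increasing price, for an infinite population without common noise. The convex potential which they use, as we do, is standard \cite{LL,BHP}.

For games of controls, the link with finite populations is established qualitatively by Djete \cite{Djete} under continuity assumptions. Rates are obtained by Lauri\`ere and Tangpi \cite{LT}, Jackson and M\'esz\'aros \cite{JM}, and Bayraktar and Horikawa \cite{BH}; the last paper gives mean square error $O(1/N)$. These works treat more general interactions than ours, and \cite{Djete,JM} also treat closed-loop equilibria, but their rates require a smooth coupling.

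Nutz and Zhang \cite{NZ} show that the mean field strategy of a rank-based contest is asymptotically Nash exactly when the reward is continuous. In their model the finite games still have equilibria, which converge. The obstruction found here excludes all pure approximate equilibria.

We borrow two ideas from game theory. That independent noise prevents players from being pivotal is the theme of \cite{FLP,AS}. Smoothing a game by letting each player act at random with small probability is the method of \cite{GT,CDS,PSS}; it gives $O(N^{-1/3})$-equilibria of a simple form in anonymous games with finitely many actions.

\paragraph{Main contributions.}
We assume that $p$ is nondecreasing with bounded increments on unit intervals, and that the costs are convex, of quadratic growth, and strongly convex in the charging rate. At a jump, the mean field price may take any value in the gap. The mean field equilibrium control then exists and is unique. Our results concern the $N$-player game.
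\begin{itemize}
\item \emph{The exact range of the theorem of \cite{ABM}.} For continuous $p$ the mean field strategies are asymptotically Nash (Theorem \ref{thm:cont}). For each discontinuous $p$ there are data for which, under the full information of \cite{ABM}, no sequence of pure profiles is asymptotically Nash (Theorem \ref{thm:none}).
\item \emph{Randomization.} With no further assumption, there is a mixed $O(N^{-1/2})$-Nash equilibrium at mean square distance $O(N^{-1/2})$ from the mean field strategies (Theorem \ref{thm:mixed}).
\item \emph{Delayed information.} Suppose that rates are bounded and that each production remains sufficiently random given public information. The second condition holds for nondegenerate Gaussian Ornstein--Uhlenbeck productions observed with any positive delay. Then a pure $O(1/N)$-Nash equilibrium exists, and every $\eps$-Nash equilibrium is at mean square distance $O(\eps+N^{-1/2}\omega(N^{-1/2}))$, where $\omega(r)$ is the largest increase of $p$ on an interval of length $r$ (Theorem \ref{thm:delay}). This bound is attained for $\omega(r)=r^\theta$, for each $0<\theta<1$ (Proposition \ref{prop:sharp}).
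\end{itemize}
To our knowledge, a finite population justification of this game was not previously available for discontinuous prices. As in \cite{ABM}, strategies are open-loop. We do not claim that exact $N$-player equilibria exist.

\paragraph{Structure of the paper.}
Section \ref{sec:model} describes the model. Section \ref{sec:mfg} solves the EMFG and treats continuous prices. Section \ref{sec:disc} contains the three theorems on discontinuous prices. Section \ref{sec:ex} proves the lower bound and gives examples.

\section{The power grid model}\label{sec:model}

There are $N\ge4$ nodes, divided into groups $\gamma=1,\dots,\Gamma$ of sizes $N_\gamma$. We assume $|N_\gamma-N\pi^\gamma|\le1$ for fixed weights $\pi^\gamma>0$ summing to one. We work on the product space of the following independent objects: Brownian motions $B^0,\dots,B^N$; square integrable initial states $x^i_0=(s^i_0,q^i_0)$, whose laws depend only on the group; and variables $U^1,\dots,U^N$, uniform on $[0,1]$. On a horizon $[0,T]$, the net productions of a node $i$ of group $\gamma$ and of the rest of the world solve
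\begin{align*}
dQ^i_t&=\mu^\gamma(t,Q^i_t)dt+\sigma^\gamma(t,Q^i_t)dB^i_t+\sigma^{\gamma0}(t,Q^i_t)dB^0_t,&Q^i_0&=q^i_0,\\
dQ^0_t&=\mu^0(t,Q^0_t)dt+\sigma^0(t,Q^0_t)dB^0_t,&Q^0_0&\in\R.
\end{align*}
The coefficients are Lipschitz and of linear growth in the state, uniformly in time, so that $\E\sup_t|Q^i_t|^2\le C$. Here and below, $C$ depends on the data but not on $N$, the node or the strategies. We write $\ip{X}{Y}=\E\int_0^TX_tY_tdt$ and $\|X\|^2=\ip XX$. ``A.e.'' refers to $dt\otimes\P$.

Let $\Fc^0_t=\sigma(B^0_s,\,s\le t)$ and $\Lc^i_t=\sigma(x^i_0,B^i_s,B^0_s,\,s\le t)$, with $\Lc^i_t$ trivial for $t<0$. Given a \emph{delay} $h\in[0,\infty]$, the public information and the information of node $i$ are
\[
\Gc_t=\Fc^0_t\vee\bigvee_{j=1}^N\Lc^j_{t-h},\qquad \Fc^i_t=\Gc_t\vee\Lc^i_t\vee\sigma(U^i).
\]
Let $A$ and $I$ be closed intervals, possibly equal to $\R$. We assume that $0$ is interior to $A$, that $I$ has positive length and that $s^i_0\in I$. The admissible set $\Ac^i$ consists of the $(\Fc^i_t)$-progressive processes $\alpha^i$ with $\|\alpha^i\|<\infty$ and
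\[
\alpha^i_t\in A,\qquad S^i_t:=s^i_0+\int_0^t\alpha^i_sds\in I .
\]
It is closed and convex. A strategy is \emph{pure} if it does not depend on $U^i$, and \emph{local} if it is $(\Lc^i_t)$-progressive. General elements of $\Ac^i$ are called \emph{mixed}. The game of \cite{ABM} has $h=0$, $A=I=\R$ and pure strategies.

\subsection{Electricity spot price}

Under a profile $\alpha=(\alpha^1,\dots,\alpha^N)$ the price is $p(D^\alpha_t)$, where
\[
D^\alpha_t=-Q^0_t+\frac1N\sum_{i=1}^N(\alpha^i_t-Q^i_t).
\]

\begin{Assumption}\label{as:p}
The function $p:\R\to\R$ is nondecreasing and $\omega(1)<\infty$, where $\omega(r)=\sup_x\,[\,p((x+r)+)-p(x-)\,]$.
\end{Assumption}

We set
\[
\hat p(x)=[p(x-),p(x+)],\qquad r_N=N^{-1/2}\omega(N^{-1/2})\le CN^{-1/2}.
\]
The function $\omega$ is nondecreasing and subadditive. Hence, for $y\in\hat p(x)$, $y'\in\hat p(x')$ and $r>0$,
\begin{equation}\label{eq:mod}
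|y-y'|\le\omega(|x-x'|)\le\omega(r)\,(1+|x-x'|/r).
\end{equation}
In particular $p$ has linear growth.

\subsection{Cost functions}

We merge the demand charge and the running storage cost of \cite{ABM} into one function $L^\gamma$. Node $i$ of group $\gamma$ pays
\[
J^i(\alpha)=\ip{p(D^\alpha)}{\alpha^i-Q^i}+\E f^i(\alpha^i),\qquad
f^i(\alpha^i)=\int_0^TL^\gamma(Q^i_t,S^i_t,\alpha^i_t)dt+g(S^i_T).
\]

\begin{Assumption}\label{as:L}
The functions $L^\gamma$ and $g$ are continuous with at most quadratic growth. The function $g$ is convex, and for some $c>0$ the maps $(s,a)\mapsto L^\gamma(q,s,a)-\frac c2a^2$ are convex.
\end{Assumption}

Assumptions \ref{as:p} and \ref{as:L} are in force throughout. By convexity and quadratic growth, $L^\gamma(q,\cdot,\cdot)$ and $g$ are Lipschitz on $\{|s|+|a|\le R\}$ with constant $C(1+|q|+R)$. Using a subgradient at $(s^i_0,0)$ and Young's inequality, we get for all square integrable $\beta$ and $P$ the pathwise bounds
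\begin{equation}\label{eq:coer}
\frac c4\int_0^T\beta_t^2dt-C\,\Xi^i(P)\le f^i(\beta)+\int_0^TP_t\beta_tdt\le C\int_0^T\beta_t^2dt+C\,\Xi^i(P),
\end{equation}
where $\Xi^i(P)=1+|s^i_0|^2+\int_0^T(|Q^i_t|^2+|P_t|^2)dt$. Up to a constant, a node that takes the price process $P$ as given pays
\[
H^i(\beta,P)=\E f^i(\beta)+\ip P\beta .
\]

\subsection{Optimality criteria}

\begin{Definition}[$\eps$-Nash equilibrium]
A profile $\alpha$ is an $\eps$-Nash equilibrium if $J^i(\alpha)-J^i(\beta,\alpha^{-i})\le\eps$ for all $i$ and all $\beta\in\Ac^i$.
\end{Definition}

We call the left side the \emph{gain} of the deviation $\beta$. Freezing $U^i$ shows that it is enough to test pure deviations. Whenever $\alpha$, $i$ and $\beta$ are given, we write
\[
\delta=\beta-\alpha^i,\qquad D=D^\alpha,\qquad \Delta=p(D+\delta/N)-p(D).
\]
Then
\begin{equation}\label{eq:id}
\text{gain}=H^i(\alpha^i,p(D))-H^i(\beta,p(D))-\ip\Delta{\beta-Q^i}.
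\end{equation}
Since $\Delta\delta\ge0$, it follows that for every square integrable $P$,
\begin{equation}\label{eq:gain}
\text{gain}\le H^i(\alpha^i,P)-H^i(\beta,P)+\ip{|p(D)-P|}{|\delta|}+\ip{|\Delta|}{|\alpha^i-Q^i|}.
\end{equation}

\section{The Extended Mean Field Game approximation}\label{sec:mfg}

Take one representative node in each group, indexed by $\gamma$, and write $\bar X_t=\E[X_t|\Fc^0_t]$.

\begin{Definition}[Mean field Nash equilibrium]
A mean field Nash equilibrium consists of local admissible controls $(\alpha^{\star,\gamma})_\gamma$ and a square integrable $(\Fc^0_t)$-progressive process $P^\star$ such that each $\alpha^{\star,\gamma}$ minimizes $H^\gamma(\cdot,P^\star)$ among local admissible controls, and
\[
P^\star\in\hat p(D^\star)\ \text{a.e.},\qquad D^\star:=-Q^0+\sum_\gamma\pi^\gamma(\bar\alpha^{\star,\gamma}-\bar Q^\gamma).
\]
\end{Definition}

For continuous $p$ this is the definition of \cite{ABM}. Section \ref{sec:jump} shows why the jumps must be filled in. We record the usual potential argument in a form that will also serve for finite $N$.

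\begin{Lemma}\label{lem:pot}
Let $K$ be a nonempty closed convex subset of a Hilbert space $\mathcal H$, and let $F:\mathcal H\to\R$ be continuous with $F-\frac c2\|\cdot\|_{\mathcal H}^2$ convex. Let $\Lambda$ be a bounded linear map from $\mathcal H$ to the space $L^2$ of a finite measure, and let $D_0\in L^2$. There are $\alpha\in K$ and $P\in L^2$ with $P\in\hat p(D_0+\Lambda\alpha)$ a.e.\ such that, for all $\beta\in K$,
\begin{equation}\label{eq:pot}
F(\beta)+\ip P{\Lambda\beta}\ge F(\alpha)+\ip P{\Lambda\alpha}+\tfrac c2\|\beta-\alpha\|_{\mathcal H}^2 .
\end{equation}
\end{Lemma}

\begin{proof}
The function $\Phi(x)=\int_0^xp$ is convex with quadratic growth, and $\partial\Phi=\hat p$. So $X\mapsto\int\Phi(X)$ is convex and continuous on $L^2$, and its subgradients at $X$ are the measurable selections of $\hat p(X)$. The strongly convex function $F+\int\Phi(D_0+\Lambda\,\cdot)$ has a minimizer $\alpha$ on $K$. By the sum and chain rules for subdifferentials of continuous convex functions \cite[Ch.~I, \S5]{ET}, $\alpha$ minimizes $F+\ip P{\Lambda\,\cdot}$ on $K$ for some selection $P$. Strong convexity gives \eqref{eq:pot}.
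\end{proof}

In the $N$-player game, let $\alpha^{\star,i}$ be the control $\alpha^{\star,\gamma}$ of the group of $i$, evaluated at $(x^i_0,B^i,B^0)$. We denote this profile by $\alpha^\star$ and set $\xi=D^{\alpha^\star}-D^\star$.

\begin{Proposition}[Existence and uniqueness]\label{prop:mfe}
A mean field Nash equilibrium exists, and its controls are unique. Moreover $\|\xi\|\le CN^{-1/2}$, and for every $h$ and $\beta\in\Ac^i$,
\begin{equation}\label{eq:star}
H^i(\beta,P^\star)\ge H^i(\alpha^{\star,i},P^\star)+\tfrac c2\|\beta-\alpha^{\star,i}\|^2 .
\end{equation}
\end{Proposition}

\begin{proof}
Apply Lemma \ref{lem:pot} to families of local controls, with squared norm $\sum\pi^\gamma\|\alpha^\gamma\|^2$ and
\[
F=\sum_\gamma\pi^\gamma\E f^\gamma,\qquad\Lambda\alpha=\sum_\gamma\pi^\gamma\bar\alpha^\gamma,\qquad D_0=-Q^0-\sum_\gamma\pi^\gamma\bar Q^\gamma ,
\]
where $L^2$ is the space of square integrable $(\Fc^0_t)$-progressive processes. Varying one coordinate in \eqref{eq:pot} gives existence. For two equilibria $(\alpha,P)$ and $(\alpha',P')$ with demands $D,D'$, optimality and strong convexity give $c\sum\pi^\gamma\|\alpha^\gamma-\alpha'^\gamma\|^2\le-\ip{P-P'}{D-D'}\le0$.

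Given $B^0$, the processes $\alpha^{\star,i}-Q^i$ are independent with means $\bar\alpha^{\star,\gamma}-\bar Q^\gamma$. Together with $|N_\gamma/N-\pi^\gamma|\le1/N$, this gives the bound on $\xi$.

Finally, let $\beta\in\Ac^i$ and integrate out all coordinates except $(x^i_0,B^i,B^0)$. The resulting control is local and admissible, and by Jensen's inequality its cost $H^i(\cdot,P^\star)$ is no larger. So $\alpha^{\star,i}$ is optimal in $\Ac^i$, and strong convexity gives \eqref{eq:star}.
\end{proof}

Fix an equilibrium price $P^\star$. The mean square distance and the excess cost of a profile are
\[
d_N(\alpha)=\frac1N\sum_i\|\alpha^i-\alpha^{\star,i}\|^2,\qquad
\Ec(\alpha)=\frac1N\sum_i\big[H^i(\alpha^i,P^\star)-H^i(\alpha^{\star,i},P^\star)\big].
\]
The next lemma is a form of the monotonicity argument of \cite{LL} that needs no continuity.

\begin{Lemma}\label{lem:stab}
For every profile $\alpha$ and every process $P$ with $P\in\hat p(D^\alpha)$ a.e.,
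\[
\frac c2d_N(\alpha)\le\Ec(\alpha)\le\frac1N\sum_i\big[H^i(\alpha^i,P)-H^i(\alpha^{\star,i},P)\big]+Cr_N .
\]
\end{Lemma}

\begin{proof}
The first inequality is \eqref{eq:star}. The average on the right equals $\Ec(\alpha)+\ip{P-P^\star}{D^\alpha-D^\star-\xi}$. We claim that
\[
(P-P^\star)(D^\alpha-D^\star-\xi)\ge-|\xi|\,\omega(|\xi|).
\]
Where $|D^\alpha-D^\star|>|\xi|$, the product is nonnegative by monotonicity. Elsewhere we use $(P-P^\star)(D^\alpha-D^\star)\ge0$ and $|P-P^\star|\le\omega(|\xi|)$. By \eqref{eq:mod},
$\ip{|\xi|}{\omega(|\xi|)}\le\omega(N^{-1/2})\ip{|\xi|}{1+\sqrt N|\xi|}\le Cr_N$.
\end{proof}

\begin{Theorem}[Continuous pricing rules]\label{thm:cont}
For every $h\in[0,\infty]$, the profile $\alpha^\star$ is an $\eps_N$-Nash equilibrium with
\[
\eps_N\le C\big(\omega(N^{-1/2})^2+\omega(1/N)\big).
\]
If $p$ is continuous, or merely continuous at $D^\star$ a.e., one can take $\eps_N\to0$.
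\end{Theorem}

\begin{proof}
By \eqref{eq:gain} with $P=P^\star$ and by \eqref{eq:star},
\begin{equation}\label{eq:g1}
\text{gain}\le-\tfrac c2\|\delta\|^2+\|p(D^\star+\xi)-P^\star\|\,\|\delta\|+C\|\Delta\| .
\end{equation}
By \eqref{eq:mod}, $\|p(D^\star+\xi)-P^\star\|\le C\omega(N^{-1/2})$ and $\|\Delta\|\le C\omega(1/N)(1+\|\delta\|)$. Maximizing over $\|\delta\|$ gives the bound. We also see that a positive gain requires $\|\delta\|\le C$.

Suppose that $p$ is continuous at $D^\star$ a.e., so that $P^\star=p(D^\star)$. For $0<a\le1$ and any $y$,
\[
|p(D^\star+y)-P^\star|\le p(D^\star+a)-p(D^\star-a)+2\omega(1)|y|/a .
\]
Apply this with $y=\xi$ and $y=\xi+\delta/N$. For $\|\delta\|\le C$, \eqref{eq:g1} bounds the gain by $C\|p(D^\star+a)-p(D^\star-a)\|+C/(a\sqrt N)$. Let $N\to\infty$, then $a\to0$, and use bounded convergence.
\end{proof}

In the linear quadratic case this gives the result of \cite{ABM}, with $\eps_N=O(1/N)$.

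\begin{Remark}[Central planner]
By \cite[Section 3]{ABM}, the planner's optimum for a smooth rule $p$ is a mean field equilibrium for the rule $p(x)+xp'(x)$. If $p$ is continuous with a kink away from $0$, this modified rule has a jump. Discontinuous rules thus also arise in decentralizing the planner's solution for a piecewise linear price.
\end{Remark}

\section{The discontinuous case}\label{sec:disc}

\subsection{Failure of pure strategies under full information}

Below, $q^1,\dots,q^N$ are independent stationary Ornstein--Uhlenbeck processes with standard normal marginals, driven by $B^1,\dots,B^N$, and $Z$ is a standard normal variable.

\begin{Theorem}[No pure approximate equilibrium]\label{thm:none}
Let $p$ be any discontinuous rule satisfying Assumption \ref{as:p}, and let $h=0$. There is a one-group model with $I=\R$, $g=0$, a quadratic cost $L$ depending only on the rate, and Ornstein--Uhlenbeck productions, with the following property: for some $\eps_0>0$ and all large $N$, no pure profile is an $\eps_0$-Nash equilibrium. One may take $A=\R$ or a suitable bounded $A$.
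\end{Theorem}

\begin{proof}
{\bf Step 1: the model.} Let $p(x_*\pm)=b\pm j$ with $j>0$, and let $e=1/200$. Choose $\rho>0$ so small that $\tilde p(y)=(p(x_*+\rho y)-b)/j$ satisfies $|\tilde p|\le1+e$ on $[-6,6]$. Note that $\tilde p\le-1$ on $(-\infty,0)$ and $\tilde p\ge1$ on $(0,\infty)$. Take
\[
Q^0\equiv-x_*,\quad Q^i=\rho q^i,\quad L(q,s,\alpha)=\frac{j\alpha^2}{2\rho}-b\alpha,\quad A=\R\ \text{ or }\ A=[-5\rho,5\rho].
\]
Write $\alpha^i=\rho a^i$ and $Y=\frac1N\sum(a^i-q^i)$. Up to the factor $j\rho$ and an uncontrolled term, the running cost of node $i$ is $\frac12(a^i)^2+\tilde p(Y)(a^i-q^i)$. If a node with values $(a,q)$ alone moves to $a+z$, this cost changes by
\begin{equation}\label{eq:static}
V=z(a+z/2+P)+(P'-P)(a+z-q),
\end{equation}
where $P=\tilde p(Y)$ and $P'=\tilde p(Y+z/N)$.

Let $\varphi=\frac12\P(4\le Z\le5)$. Call $(q^i)_i$ \emph{typical} if $|\frac1N\sum q^i|\le\frac14$, $\frac1N\sum|q^i|\le1$, and each of $[4,5]$ and $[-5,-4]$ contains at least $\varphi N$ of the $q^i$. By the law of large numbers and stationarity, for large $N$ the vector $(q^i_t)_i$ is typical with probability at least $\frac12$ at every $t$.

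{\bf Step 2: profitable moves.} For typical $(q^i)$ and any feasible $(a^i)$, we give feasible unilateral moves for which the average of $V$ over the nodes is at most $-\eps_1$, where $\eps_1=\min(\varphi/3,1/40)$. Nodes that are not mentioned use $z=0$. The symmetry $(a,q,\tilde p)\mapsto(-a,-q,-\tilde p(-\,\cdot))$ lets us assume $P\le0$, and then $Y\le0$.

\emph{Case 1: $-1/8<NY\le0$.} Consider a node with $q\in[4,5]$. If $a\le q-1$, take $z=1/8$. Then $P'-P\ge1$, so $V\le\frac18\cdot\frac{65}{16}-\frac78<-\frac13$. If $a>q-1$, take $z=-1$. Then $-1-e\le P'\le P\le0$, so
\[
V=-a+\tfrac12-P'+(P'-P)(a-q)\le-\tfrac52+2(1+e)<-\tfrac13 .
\]
The average is at most $-\varphi/3$.

\emph{Case 2: $NY\le-1/8$ and $Y\ge-6$.} The nodes with $a\le31/32$ take $z=1/16$. Here $P\le-1$ and $0\le P'-P\le e$. So every node, whether it moves or not, satisfies
\[
V\le-\tfrac1{16}\big(\tfrac{31}{32}-a\big)+e(2+|q|).
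\]
Since $\frac1N\sum a^i=Y+\frac1N\sum q^i\le\frac14$, the average is at most $-\frac{23}{512}+3e<-\frac1{40}$.

\emph{Case 3: $Y<-6$.} This requires $A=\R$. All nodes take $z=1/16$. By \eqref{eq:static} the average is at most $-\frac{23}{512}+(P'-P)(Y+\frac1{16})\le-\frac{23}{512}$.

{\bf Step 3: conclusion.} These moves are bounded Borel functions of $(a^k,q^k)_{k\le N}$. Given a pure profile, apply them whenever $(q^k_t)_k$ is typical. Since $h=0$ and $I=\R$, this defines an admissible pure deviation for each node. The average of the $N$ gains is at least $j\rho T\eps_1/2$, so any smaller $\eps_0$ will do.
\end{proof}

By Theorems \ref{thm:cont} and \ref{thm:none}, a pricing rule has the approximate Nash property of \cite{ABM} for all data exactly when it is continuous.

\subsection{Approximate equilibria in mixed strategies}

Both of our constructions place a small restriction on the strategies, and then take a price-taking equilibrium of the restricted finite grid. Let $K^i\subset\Ac^i$ be nonempty, closed and convex. Apply Lemma \ref{lem:pot} to $K=\prod K^i$, with squared norm $\frac1N\sum\|\alpha^i\|^2$, $F=\frac1N\sum\E f^i$ and $D_0+\Lambda\alpha=D^\alpha$. We obtain $\alpha\in K$ and $P\in\hat p(D^\alpha)$ such that
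\begin{equation}\label{eq:comp}
H^i(\beta,P)\ge H^i(\alpha^i,P)+\tfrac c2\|\beta-\alpha^i\|^2\qquad\text{for all }i\text{ and }\beta\in K^i .
\end{equation}

\begin{Theorem}[Mixed approximate equilibria]\label{thm:mixed}
Under Assumptions \ref{as:p} and \ref{as:L}, for every $h\in[0,\infty]$ and $N$ there is a mixed $CN^{-1/2}$-Nash equilibrium $\alpha$ with $d_N(\alpha)\le CN^{-1/2}$. The constant does not depend on $h$.
\end{Theorem}

\begin{proof}
{\bf Step 1: the restriction.} Fix $\kappa>0$ such that $[-\kappa,\kappa]\subset A$ and $\kappa T$ is at most the length of $I$. Fix an affine map $\vartheta:I\to[0,1]$ equal to $0$ at the left endpoint of $I$ and to $1$ at the right endpoint, whenever these are finite. Set
\[
\eta=N^{-1/2},\qquad E_i=\{U^i\le\eta\},\qquad\zeta^i_t=\kappa\big(U^i/\eta-\vartheta(s^i_0)\big)\ind_{E_i}.
\]
Then $\zeta^i\in\Ac^i$. Indeed, on $E_i$ and for bounded $I$, the level $S^i_t$ is a convex combination of $s^i_0$ and $\vartheta^{-1}(U^i/\eta)$. If $I$ is a half-line, $\vartheta$ is constant and $\zeta^i$ points inward. Let $K^i=\{\beta\in\Ac^i:\beta=\zeta^i\text{ on }E_i\}$, and take $(\alpha,P)$ as in \eqref{eq:comp}.

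{\bf Step 2: the cost of the restriction.} Put $P^0=p(D^\zeta)$, so that $\|P^0\|\le C$. By \eqref{eq:comp} and $\ip{P-P^0}{D^\alpha-D^\zeta}\ge0$, we have $\sum H^i(\alpha^i,P^0)\le\sum H^i(\zeta^i,P^0)$. Hence $\frac1N\sum\|\alpha^i\|^2\le C$ by \eqref{eq:coer}, and so $\|D^\alpha\|+\|P\|\le C$. Using \eqref{eq:comp} with $\beta=\zeta^i$ and \eqref{eq:coer} again, we get $\|\alpha^i\|\le C$ for each $i$.

The process $D^{-i}=D^\alpha-(\alpha^i-Q^i)/N$ has bounded norm and does not depend on $U^i$. On $E_i$ we have $|P|\le C(1+|D^{-i}|+|Q^i|)$. Therefore $\E[\ind_{E_i}\Xi^i(P)]\le C\eta$.

Let $\beta\in\Ac^i$ and $\beta'=\zeta^i+\beta\ind_{E_i^c}\in K^i$. Applying \eqref{eq:coer} on $E_i$ gives
\[
H^i(\beta,P)-H^i(\beta',P)\ge\tfrac c4\|\beta\ind_{E_i}\|^2-C\eta\ge\tfrac c8\|\delta\ind_{E_i}\|^2-C\eta .
\]
Since $\beta'-\alpha^i=\delta\ind_{E_i^c}$, adding \eqref{eq:comp} for $\beta'$ yields
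\begin{equation}\label{eq:restr}
H^i(\beta,P)-H^i(\alpha^i,P)\ge\tfrac c8\|\delta\|^2-C\eta .
\end{equation}
With $\beta=\alpha^{\star,i}$, Lemma \ref{lem:stab} now gives $d_N(\alpha)\le C(\eta+r_N)\le C\eta$.

{\bf Step 3: the influence of a node on the price.} Let $k$ be the number of $j\ne i$ for which $E_j$ occurs. It is binomial with parameters $(N-1,\eta)$ and independent of $(\delta,\alpha^i,Q^i)$. From $\E[1/(k+1)]\le1/(N\eta)=\eta$ we get
\[
\P(k=0)\le\eta,\qquad\E[k^{-1/2}\ind_{k\ge1}]\le\sqrt{2\eta}.
\]
Let $\Mc$ be generated by all Brownian motions and initial states, by $U^i$, and by the variables $\max(U^j,\eta)$, $j\ne i$. Then $k$, $\delta$, $\alpha^i$ and $Q^i$ are $\Mc$-measurable. Given $\Mc$, the demand $D_t$ is a constant plus $\kappa W/N$, where $W$ is a sum of $k$ independent uniform variables on $[0,1]$.

For $k\ge1$ the density of $W$ is at most $Ck^{-1/2}$, by Fourier inversion when $k\ge2$. So $D_t$ has a conditional density bounded by $CNk^{-1/2}$ and supported in an interval of length $\kappa$. For $0<y\le1$,
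\[
\E[p(D_t+y)-p(D_t)|\Mc]\le\int\P(z-y\le D_t\le z|\Mc)\,dp(z)\le CNk^{-1/2}\,y\,\omega(\kappa+1).
\]
The same holds for every $\Mc$-measurable translate of $D_t$. Cutting $\delta_t/N$ into steps of size at most one, we find
\[
\E[\,|\Delta_t|\,|\Mc]\le Ck^{-1/2}|\delta_t|\qquad\text{on }\{k\ge1\}.
\]
Also $P=p(D)$ a.e.\ on $\{k\ge1\}$, because $p$ has countably many jumps. On $\{k=0\}$ we use $|\Delta|\le\omega(1)(1+|\delta|)$ and $|P-p(D)|\le\omega(1)$. Altogether,
\[
\ip{|p(D)-P|}{|\delta|}+\ip{|\Delta|}{|\alpha^i-Q^i|}\le C\sqrt\eta\,\|\delta\|+C\eta .
\]
By \eqref{eq:gain} and \eqref{eq:restr}, the gain is at most $C\eta+C\sqrt\eta\|\delta\|-\frac c8\|\delta\|^2\le C\eta$.
\end{proof}

\subsection{Pure equilibria and convergence under delayed information}

When nodes do not see each other's current production, that production can supply the noise.

\begin{Assumption}\label{as:noise}
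The interval $A$ has finite length $\ell$. There is $\lambda>0$ such that, for all $N$, $i\ge1$ and $t$, the conditional law of $Q^i_t$ given $\Gc_t$ has a density $\phi$ with
\[
\lambda\ind_{\{|y-m|\le\ell+1\}}\le\phi(y)\le\lambda^{-1}(1+|y-m|)^{-4}
\]
for some $\Gc_t$-measurable $m=m^i_t$.
\end{Assumption}

\begin{Remark}
Let $A$ be bounded and take the productions of \cite[Section 5]{ABM},
\[
dQ^i_t=-a^\gamma(Q^i_t-\mu^\gamma(t))dt+\sigma^\gamma dB^i_t+\sigma^{\gamma0}dB^0_t,
\]
with $\sigma^\gamma\ne0$ and nondegenerate Gaussian $q^i_0$. For each $h>0$, the conditional law of $Q^i_t$ is Gaussian, with a deterministic variance bounded above and away from zero. So Assumption \ref{as:noise} holds, with $\lambda$ depending on $h$. In particular it holds for the bounded model of Theorem \ref{thm:none} as soon as $h>0$.
\end{Remark}

We use the Kolmogorov--Rogozin inequality \cite[Ch.~III, \S2]{Petrov}. If $X_1,\dots,X_n$ are independent and $\sup_y\P(y\le X_j\le y+1)\le1-\lambda$ for all $j$, then
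\begin{equation}\label{eq:KR}
\sup_y\P\Big(y\le\sum_jX_j\le y+1\Big)\le C_0(\lambda n)^{-1/2}
\end{equation}
with an absolute constant $C_0$.

\begin{Lemma}\label{lem:infl}
Under Assumption \ref{as:noise}, for every profile $\alpha$, every $\beta\in\Ac^i$ and a.e.\ $t$,
\[
\E[\,|\Delta_t|\,|\Fc^i_t]\le Cr_N .
\]
If moreover $\alpha^j_t=0$ a.s.\ for some $j\ne i$, then the law of $D_t$ has no atoms and $\E[\,|\Delta_t|\,|\Fc^i_t]\le Cr_N|\delta_t|$.
\end{Lemma}

\begin{proof}
The field $\Fc^j_t$ is generated by $\Gc_t$, by $U^j$, by the increments of $B^j$ on $[(t-h)^+,t]$, and by $x^j_0$ if $t<h$. So $\Fc^1_t,\dots,\Fc^N_t$ are conditionally independent given $\Gc_t$. All probabilities and expectations in this proof are conditional on $\Fc^i_t$.

The variables $X_j=\alpha^j_t-Q^j_t$, $j\ne i$, are independent with bounded variances. If $X_j$ lies in a given unit interval, then $Q^j_t$ lies in a given interval of length $\ell+1$, which has probability at most $1-\lambda$. Thus \eqref{eq:KR} applies, whatever the strategies.

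Let $W$ be a sum of $N-1$ or $N-2$ of the $X_j$, and let $w(y)=(1+y^2/N)^{-1}$. Then
\begin{equation}\label{eq:loc}
\P(y\le W-\E W\le y+1)\le CN^{-1/2}w(y).
\end{equation}
For $|y|\le\sqrt N$ this is \eqref{eq:KR}. For $|y|>\sqrt N\ge2$, split $W$ into two halves. On the event in question, one half deviates from its mean by at least $|y|/4$. Apply Chebyshev's inequality to that half and, conditionally on it, \eqref{eq:KR} to the other. This gives the bound $C(N/y^2)N^{-1/2}$ and proves \eqref{eq:loc}.

Now $ND_t$ is $\sum_{j\ne i}X_j$ plus an $\Fc^i_t$-measurable term. Moreover $|\delta_t|\le\ell$ and $w(y+u)\le2(1+u^2)w(y)$. Hence, for some $\Fc^i_t$-measurable $z_0$,
\begin{equation}\label{eq:fub}
\E|\Delta_t|\le\int\P\big(N|D_t-z|\le|\delta_t|\big)\,dp(z)\le\frac C{\sqrt N}\int\frac{dp(z)}{1+N(z-z_0)^2}.
\end{equation}
Cutting $\R$ into intervals of length $N^{-1/2}$ bounds the last integral by $C\omega(N^{-1/2})$. This proves the first claim.

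If $\alpha^j_t=0$, let $W$ be the sum over the nodes other than $i$ and $j$. Then $W+X_j$ has a density, which at $y$ is at most
\[
C\sum_{n\in\mathbb Z}(1+|n|)^{-4}\,\P(n\le W-y-m^j_t\le n+1)\le CN^{-1/2}w(y+m^j_t-\E W).
\]
So $D_t$ has no atoms, and the last bound in \eqref{eq:fub} gains a factor $|\delta_t|$.
\end{proof}

A single idle battery therefore makes the expected price Lipschitz in each other node's action. We let the nodes take turns at being idle.

\begin{Theorem}[Delayed information]\label{thm:delay}
Let Assumptions \ref{as:p}, \ref{as:L} and \ref{as:noise} hold.
\begin{itemize}
\item[(a)] Every $\eps$-Nash equilibrium $\alpha$, pure or mixed, satisfies
\[
\tfrac c2\,d_N(\alpha)\le\Ec(\alpha)\le\eps+CN^{-1/2}\omega(N^{-1/2}).
\]
\item[(b)] For every $N$ there is a pure $C/N$-Nash equilibrium.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Take $\beta=\alpha^{\star,i}$ in \eqref{eq:id}. Since $\alpha^{\star,i}_t-Q^i_t$ is $\Fc^i_t$-measurable, Lemma \ref{lem:infl} gives $H^i(\alpha^i,p(D))-H^i(\alpha^{\star,i},p(D))\le\eps+Cr_N$. Apply Lemma \ref{lem:stab}.

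(b) {\bf Step 1: the restriction.} Let $K^i$ be the set of pure admissible controls that vanish on the slot $T_i=[(i-1)T/N,iT/N)$. Take $(\alpha,P)$ as in \eqref{eq:comp}. Some node is idle at every time, so $P=p(D)$ a.e.\ by Lemma \ref{lem:infl}, and we use this version of $P$. Since $A$ is bounded, $\E\sup_t|P_t|\le C$.

{\bf Step 2: the cost of the restriction.} Given a pure $\beta\in\Ac^i$, we construct $\beta'\in K^i$ with
\begin{equation}\label{eq:repair}
\int_0^T|\beta'_t-\beta_t|\,dt\le2\ell T/N\quad\text{a.s.}
\end{equation}
Set $\beta'=\beta$ before $T_i$ and $\beta'=0$ on $T_i$. Let $\tau=iT/N$ and $v=\int_{T_i}\beta_tdt$, so that $|v|\le\ell T/N$. Suppose $v\ge0$. After $\tau$, set $\beta'_t=\beta_t^+$ as long as $\int_\tau^t\beta_s^-ds<v$, and $\beta'_t=\beta_t$ afterwards. Let $S$ and $S'$ be the storage levels under $\beta$ and $\beta'$. In the first of these two phases $S'_\tau\le S'_t\le S_t$, so $S'_t\in I$. In the second $S'_t=S_t$. The case $v<0$ is symmetric. The control $\beta'$ is progressive, takes values in $\{0,\beta_t\}\subset A$, and satisfies \eqref{eq:repair}.

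By \eqref{eq:repair} and the local Lipschitz bounds on the costs,
\[
|H^i(\beta',P)-H^i(\beta,P)|\le\frac CN\,\E\Big[1+|s^i_0|+\sup_t|Q^i_t|+\sup_t|P_t|\Big]\le\frac CN .
\]
Also $\|\beta'-\alpha^i\|^2\ge\|\delta\|^2-C/N$. So \eqref{eq:comp} gives
\[
H^i(\beta,P)-H^i(\alpha^i,P)\ge\tfrac c2\|\delta\|^2-C/N .
\]

{\bf Step 3: conclusion.} Outside $T_i$ another node is idle, and the second bound of Lemma \ref{lem:infl} applies. On $T_i$ we use the first. Hence $\ip{|\Delta|}{|\alpha^i-Q^i|}\le Cr_N\|\delta\|+C/N$. By \eqref{eq:gain}, the gain is at most
\[
C/N+Cr_N\|\delta\|-\tfrac c2\|\delta\|^2\le C(1/N+r_N^2)\le C/N.\qedhere
\]
\end{proof}

\section{Examples and interpretations}\label{sec:ex}

All examples have one group, $I=\R$ and $g=0$.

\subsection{Optimality of the convergence rate}

\begin{Proposition}\label{prop:sharp}
Let $0<\theta<1$ and $p(x)=(x^+)^\theta$, so that $r_N=N^{-(1+\theta)/2}$. There are a model with $h=\infty$ satisfying Assumptions \ref{as:L} and \ref{as:noise}, and a constant $c_0>0$, such that for large $N$ every $\eps$-Nash equilibrium, pure or mixed, satisfies
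\[
\eps+d_N(\alpha)\ge c_0\,r_N .
\]
\end{Proposition}

\begin{proof}
Let $k=(1-\theta)/\theta$ and $\psi(q)=\min(|q|,1)^{1/k}$. Take $A=[-1,1]$, $Q^0\equiv1$, $Q^i=q^i$ and
\[
L(q,s,a)=\tfrac12(1-a)^2+\psi(q)(1-a).
\]
Write $u^i=1-\alpha^i\in[0,2]$. The mean field equilibrium is $u=0$, $P^\star=0$. Thus
\[
D=-\frac1N\sum_i(u^i+q^i),\qquad d_N=\frac1N\sum_i\|u^i\|^2,\qquad\Ec=\frac{d_N}2+\frac1N\sum_i\ip{\psi(q^i)}{u^i}.
\]
Put $y=N^{-\theta/2}$, so that $y^{k+1}=N^{-1/2}$ and $y^{k+2}=r_N$. We may assume $\eps\le r_N$. Then $\Ec\le Cr_N$ by Theorem \ref{thm:delay}(a).

{\bf Step 1: the average correction is small.} Let $m_t=\frac1N\sum\E[u^i_t|\Fc^0_t]$ and $v_t=\frac1N\sum\E[(u^i_t)^2|\Fc^0_t]$. We have $\P(\psi(Z)\le y)\le y^k$. Splitting according to whether $\psi(q^i)\le y$,
\[
\E\int_0^Tm_tdt\le(d_N\,Ty^k)^{1/2}+\Ec/y\le C_1N^{-1/2}.
\]
Set $M=4C_1/T$ and $b=\frac18\P(Z\ge M+3)$. Choose $b'\in(0,1)$, independent of $N$, with $\P(\psi(Z)\le by)\ge b'y^k$, and set $\nu=b^2b'/2$. We may assume $d_N\le\nu Tr_N/4$. By Markov's inequality, the set
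\[
\Theta=\{m_t\le MN^{-1/2},\ v_t\le\nu r_N\}
\]
then has $dt\otimes\P$-measure at least $T/2$. Let $\Theta_i=\Theta\cap\{\psi(q^i)\le by,\ u^i\le by\}$. On $\Theta$ we have $\frac1N\sum\P(u^i_t>by|\Fc^0_t)\le v_t/(by)^2\le b'y^k/2$. Since the $q^i$ are independent of $B^0$, some $\Theta_i$ has measure at least $Tb'y^k/4$. Fix this $i$.

{\bf Step 2: the expected price is too high.} Work on $\Theta_i$, conditionally on $\Fc^i_t$, and write
\[
\sqrt ND_t=-\frac1{\sqrt N}\sum_{j\ne i}q^j_t-\frac1{\sqrt N}\sum_{j\ne i}u^j_t-\frac{u^i_t+q^i_t}{\sqrt N}.
\]
The first term is centered normal with variance $1-1/N$. The second has mean at least $-M$, and variance at most $v_t\le r_N$ by conditional independence. The third is at least $-3/\sqrt N$, since $|q^i_t|<1$. For large $N$, Chebyshev's inequality gives $\P(\sqrt ND_t\ge1|\Fc^i_t)\ge4b$. Hence $\E[p(D_t)|\Fc^i_t]\ge4by$.

{\bf Step 3: a deviation.} Let node $i$ raise $u^i$ by $by$ on $\Theta_i$. By \eqref{eq:id} and Lemma \ref{lem:infl}, its conditional gain per unit of time on $\Theta_i$ is at least
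\[
by\big(4by-u^i_t-\tfrac12by-\psi(q^i_t)\big)-Cr_N\ge\tfrac32b^2y^2-Cr_N\ge b^2y^2
\]
for large $N$, because $r_N=o(y^2)$. Therefore $\eps\ge Tb^2b'r_N/4$.
\end{proof}

In this model the equilibria of Theorem \ref{thm:delay}(b) are at distance of exact order $r_N$. Since $\theta$ can be arbitrarily small, no exponent larger than $1/2$ is valid for all pricing rules, either in Theorem \ref{thm:delay}(a) or for the sum $\eps+d_N$ in Theorem \ref{thm:mixed} with $h=\infty$.

\subsection{Behavior of the grid at a jump}\label{sec:jump}

\paragraph{Storage holds demand at the jump.}
Let $p=\mathrm{sign}$, $L=a^2/2$ and $A=\R$, and let $Y=-Q^0-\bar Q$ be the demand without storage. Then $\alpha^\star=-P^\star$ and $D^\star=Y-P^\star$. So $D^\star_t=0$ and $P^\star_t=Y_t$ whenever $|Y_t|\le1$, however smooth the law of $Y_t$ is.

\paragraph{The mean field strategies must be corrected.}
Let $p=\mathrm{sign}$, $L=(a^2-a)/2$, $A=[-1,1]$, $Q^0=0$ and $Q^i=q^i$. The equilibrium is $\alpha^\star=0$, $D^\star=0$, $P^\star=1/2$. Since $p(0)=0$, there is no equilibrium with $P^\star=p(D^\star)$. Under $\alpha^\star$ the $N$-player price has mean zero, and a deviation changes it with probability $O(N^{-1/2})$ at each time. So the deviation $\beta\equiv1/2$ gains $T/8+o(1)$, for every $h$. Thus Theorems \ref{thm:mixed} and \ref{thm:delay}(b) fail for the profile $\alpha^\star$ itself.

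\paragraph{Without noise, exact equilibria need not converge.}
Let $p=-1$ on $(-\infty,0]$ and $p=1$ on $(0,\infty)$. Take $L=a^2/2$, $A=[-1,1]$, $Q^0\equiv3$ and $Q^i\equiv-3$, so that $\alpha^\star=0$. For even $N$, let half of the nodes play $1$ and the others $-1$. The price is $-1$. A node playing $1$ cannot change this price and already responds optimally to it. A node playing $-1$ has running cost $-3/2$, and any other action raises that cost to at least $2$. This is an exact Nash equilibrium with $d_N=T$. So Assumption \ref{as:noise} cannot be dropped from Theorem \ref{thm:delay}(a).

\subsection{Conclusion}

For continuous prices, the mean field strategies are asymptotically Nash whatever the delay. For prices with jumps, the answer depends on what the nodes can observe. The bounded model of Theorem \ref{thm:none} has no pure $\eps_0$-Nash equilibrium for large $N$ when $h=0$. For every fixed $h>0$ the same model has pure $O(1/N)$-Nash equilibria, and all its $o(1)$-Nash equilibria converge to the solution of the EMFG. We have not determined the optimal rate for mixed strategies when $h=0$, nor whether exact equilibria exist when $h>0$.

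\end{document}
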